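\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vc}{\mathcal{V}_{\mathrm{c}}}
\newcommand{\lmax}{\lambda_{\max}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Dimension-free Bounds for Dependent Sample Covariance Matrices under a Variance Condition}
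\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the operator-norm error of the sample covariance matrix of $n$ dependent random vectors. Nakakita, Alquier, and Imaizumi obtained the rate $\sqrt{K\er(\Sigma)/n}$, where $\er(\Sigma)$ is the effective rank, when the whitened sample satisfies a log-Sobolev inequality with constant $K$. We obtain this rate assuming only that every $1$-Lipschitz function of the whitened data matrix has variance at most $K$. No functional inequality and no moment beyond the second is required, and no logarithmic factor appears. The rate is optimal, and the variance condition is necessary for the general form of the bound to survive Lipschitz maps. The proof rests on an inequality valid for every random $d\times d$ matrix: its expected distance from its mean is at most $8\sqrt{2d}$ times the largest standard deviation of a convex $1$-Lipschitz function of it. We give applications to nonlinear time series with heavy-tailed shocks, lagged covariances, and stochastic volatility.
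\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be random vectors in $\R^p$, possibly dependent and heavy-tailed. This paper concerns the size of
\[
\|\hat\Sigma-\Sigma\|,\qquad \hat\Sigma:=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \Sigma:=\E\hat\Sigma ,
\]
where $\|\cdot\|$ is the operator norm. This error governs principal component analysis and the bias of overparameterized least squares, among other procedures. A bound is called \emph{dimension-free} if it involves the effective rank $\er(\Sigma):=\tr(\Sigma)/\|\Sigma\|$ in place of $p$.

For independent Gaussian observations, \citet{KL} showed that the expected error has the order $\|\Sigma\|(\sqrt{\er(\Sigma)/n}+\er(\Sigma)/n)$. \citet{Zh} gave a variational proof of the upper bound for subgaussian vectors. Under independence, heavier tails are also well understood \citep{ALPT,Ti,AZ}. Dependent observations were studied by \citet{HL} under weak dependence and by \citet{KZ} for Markov chains with a spectral gap; the general bounds in those papers contain logarithmic factors. A Poincar\'e inequality for the joint law gives matrix concentration, again with a factor logarithmic in the ambient or intrinsic dimension \citep{ABY,HT}. Subgaussian concentration of convex functions gives a Hanson--Wright inequality \citep{Ad}, which can be combined with a net argument. See \citet{LC} for a broad treatment of random matrices under concentration hypotheses.

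Our starting point is the work of \citet{NAI} as amended by its corrigendum \citep{NAIc}. Theorem~1 of the corrigendum assumes that $\E X_iX_i^\top=\Sigma$ for all $i$ and that the joint law of the whitened vectors $(\Sigma^\dagger)^{1/2}X_i$ satisfies a log-Sobolev inequality with constant $K$. It concludes that, for $n\ge 2K(9\er(\Sigma)+4t)$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:NAI}
\|\hat\Sigma-\Sigma\|\le 12\|\Sigma\|\sqrt{\frac{K(9\er(\Sigma)+4t)}{n}} .
\end{equation}
This route has since been used for Langevin sampling \citep{Na}. However, a log-Sobolev inequality forces subgaussian tails, so \eqref{eq:NAI} excludes the heavy-tailed data that motivated the original paper.

\subsection{Focus and Result}

Let $Z$ be the $n\times p$ matrix whose rows are the whitened observations. We assume only that
\begin{equation}\label{eq:intro}
\Var f(Z)\le K\quad\text{for every $f$ that is $1$-Lipschitz for the operator norm.}
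\end{equation}
Our main result, Theorem~\ref{thm:main}, gives for every $n$
\[
\E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\left(\sqrt{\frac{K\er(\Sigma)}{n}}+\frac{K\er(\Sigma)}{n}\right).
\]
It also converts any tail bound for Lipschitz functions of $Z$ into a tail bound for the error.

A log-Sobolev inequality implies a Poincar\'e inequality, which implies \eqref{eq:intro} with the same constant. Neither implication can be reversed. Under a log-Sobolev inequality we recover \eqref{eq:NAI} up to its numerical constant. Under a Poincar\'e inequality we obtain the optimal rate without logarithms. Condition \eqref{eq:intro} itself allows disconnected supports and laws with no moment beyond the second.

Nets and the variational method pay for uniformity over directions with a tail probability of order $e^{-\er(\Sigma)}$, which \eqref{eq:intro} does not supply. We argue differently. We add a Gaussian linear term to the variational formula for the largest eigenvalue and extract the second Hermite coefficient of the perturbed maximum. This coefficient is a matrix that behaves like a resolvent near the top of the spectrum. A variance bound makes it nearly deterministic, and this rules out a large eigenvalue. The argument applies to arbitrary random matrices (Theorem~\ref{thm:general}), so it also covers general sums of dependent matrices.

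\subsection{Organization}

Section~\ref{sec:setting} states the assumption and verifies it in examples. Section~\ref{sec:result} gives the results and their optimality, and Section~\ref{sec:app} gives applications. The main proofs are in Section~\ref{sec:proof}, followed by closing comments in Section~\ref{sec:conclusion}. The examples and applications are proved in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\tr(A^\top B)$, and $\|A\|_F^2=\langle A,A\rangle$. Distances and Lipschitz constants on matrix spaces always refer to the operator norm. The symbol $\preceq$ is the semi-definite order, $\Sigma^\dagger$ is the Moore--Penrose inverse, and $(e_j)$ is the standard basis. The letters $C,c$ denote positive universal constants that may change between occurrences. We always take $\Sigma\neq0$, so that $\er(\Sigma)\ge1$.

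\section{Dependent Samples under a Variance Condition}\label{sec:setting}

\subsection{Setup}

\begin{definition}[Lipschitz variance]
For a random matrix $Y$ with $\E\|Y\|^2<\infty$, put
\[
\V(Y):=\sup_f\Var f(Y),\qquad \tau_Y(s):=\sup_f\Pr\big(f(Y)>\E f(Y)+s\big),
\]
where $f$ ranges over real $1$-Lipschitz functions. Define $\Vc(Y)\le\V(Y)$ by restricting the first supremum to convex $f$.
\end{definition}

The quantity $\V$ is the spread constant of \citet{ABS}, taken for the operator norm. Whenever we write $\V(Y)$ or $\Vc(Y)$, square integrability of $Y$ is understood.

Let $X_1,\ldots,X_n$ be square integrable, and let $Z$ have rows $((\Sigma^\dagger)^{1/2}X_i)^\top$. Each $X_i$ lies in the range of $\Sigma$ almost surely, so
\begin{equation}\label{eq:white}
n\hat\Sigma=\Sigma^{1/2}Z^\top Z\Sigma^{1/2},\qquad \E Z^\top Z\preceq nI_p .
\end{equation}
The observations need not be centered or share a second moment matrix.

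\begin{assumption}[Variance condition]\label{asm}
$\V(Z)\le K$ for some $K>0$.
\end{assumption}

\subsection{Examples}

\subsubsection{Functional Inequalities}\label{sec:functional}

A function that is $1$-Lipschitz for the operator norm is $1$-Lipschitz for the Frobenius norm. Hence the Poincar\'e inequality $\Var f(Z)\le K\E\|\nabla f(Z)\|_F^2$ implies Assumption~\ref{asm}, and it gives $\tau_Z(s)\le3e^{-s/\sqrt K}$. The log-Sobolev inequality $\operatorname{Ent}(f(Z)^2)\le2K\E\|\nabla f(Z)\|_F^2$ implies this Poincar\'e inequality and gives $\tau_Z(s)\le e^{-s^2/(2K)}$. For these facts see \citet[Sections 4.4, 5.1, and 5.4]{BGL}.

The choice of norm matters even for a Gaussian matrix $Y$. There $\V(Y)=\sup_{\|u\|=\|v\|=1}\Var(u^\top Yv)$ by the Gaussian Poincar\'e inequality. The log-Sobolev constant is $\sup_{\|T\|_F=1}\Var\langle T,Y\rangle$, which can be $\min\{n,p\}$ times larger.

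\subsubsection{Causal Bernoulli Shifts}

Let $(\zeta_j)_{j\in\mathbb Z}$ be i.i.d.\ square-integrable random vectors. We consider
\begin{equation}\label{eq:cbs}
Y_i=F_i(\zeta_i,\zeta_{i-1},\ldots)\in\R^p,\qquad \|F_i(x)-F_i(y)\|\le\sum_{k\ge0}\alpha_k\|x_k-y_k\|,
\end{equation}
where $\alpha_k\ge0$, $L:=\sum_k\alpha_k\in(0,\infty)$, and $F_i$ is defined on sequences with $\sum_k\alpha_k\|x_k\|<\infty$. Let $Y$ have rows $Y_1^\top,\ldots,Y_n^\top$. If $\E Y_iY_i^\top=I_p$ and $X_i=\Sigma^{1/2}Y_i$, then $Z$ is $Y$ times a projection, so $\V(Z)\le\V(Y)$.

\begin{proposition}\label{prop:cbs}
Suppose that, for some weight $w\ge0$, we have $\Var h(\zeta_0)\le\E[w(\zeta_0)\|\nabla h(\zeta_0)\|^2]$ for all smooth Lipschitz $h$. Then, for every $q\in[1,\infty]$,
\[
\V(Y)\le L^2n^{1/q}\|w(\zeta_0)\|_{L^q}.
\]
\end{proposition}

\textbf{Exponential tails:} if $w$ is constant, the bound does not depend on $n$. This covers innovations with independent Laplace coordinates, which satisfy no log-Sobolev inequality. Every isotropic log-concave innovation admits a universal constant $w$, by the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \citep[Theorem~1.1]{BKL}.

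\textbf{Polynomial tails:} Student's law with $\nu>2$ degrees of freedom satisfies the hypothesis with its Stein kernel $w(x)=(\nu+x^2)/(\nu-1)$ \citep[see][]{Sa}. For $d$ independent coordinates we take the maximum of these weights. This gives $\V(Y)\le C_{\nu,q}L^2(nd)^{1/q}$ for $1\le q<\nu/2$.

\subsubsection{Functions of Arbitrary Independent Inputs}

The convex variance can be bounded without any smoothness of the inputs.

\begin{proposition}\label{prop:ES}
Let $W$ be a square-integrable matrix-valued function of independent inputs, and let $W^{(j)}$ be obtained by resampling the $j$th input. Then
\[
\Vc(W)\le\E\sup_{\|u\|=\|v\|=1}\sum_j\big(u^\top(W-W^{(j)})v\big)^2 .
\]
\end{proposition}

\section{Main Results}\label{sec:result}

We treat arbitrary random matrices first, then sample covariance matrices and their weighted versions, and finally optimality.

\subsection{Result on General Random Matrices}

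\begin{theorem}[Variance controls the norm]\label{thm:general}
Every symmetric random $d\times d$ matrix $W$ satisfies
\begin{equation}\label{eq:sym}
\E\lmax(W-\E W)\le8\sqrt{d\,\Vc(W)} .
\end{equation}
Every random $d_1\times d_2$ matrix $Y$ satisfies
\begin{equation}\label{eq:rect}
\E\|Y-\E Y\|\le8\sqrt{(d_1+d_2)\Vc(Y)} .
\end{equation}
\end{theorem}

Summing the variances of the entries would give $d_1d_2$ in place of $d_1+d_2$. A standard Gaussian matrix shows that \eqref{eq:rect} has the right order. Together with Proposition~\ref{prop:ES}, it yields a matrix Efron--Stein inequality in terms of a weak variance. This complements the inequalities of \citet{PMT}, which use a matrix variance and cost a logarithm.

The dimension can be replaced by the effective rank.

\begin{corollary}[Sums of dependent matrices]\label{cor:sums}
Let $M_1,\ldots,M_n$ be square-integrable positive semi-definite random matrices, and let $\Sigma=n^{-1}\sum_i\E M_i$. If $W=\sum_i(\Sigma^\dagger)^{1/2}M_i(\Sigma^\dagger)^{1/2}$ satisfies $\Vc(W)\le nK$, then
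\[
\E\Big\|\frac1n\sum_{i=1}^nM_i-\Sigma\Big\|\le C\|\Sigma\|\sqrt{\frac{K\er(\Sigma)}{n}} .
\]
\end{corollary}

\subsection{Result on Sample Covariance Matrices}

\begin{theorem}[Dimension-free bound under a variance condition]\label{thm:main}
Under Assumption~\ref{asm}, for every $n\ge1$,
\begin{equation}\label{eq:mean}
\E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\left(\sqrt{\frac{K\er(\Sigma)}{n}}+\frac{K\er(\Sigma)}{n}\right).
\end{equation}
Moreover, for every $s\ge0$, with probability at least $1-\tau_Z(s)$,
\begin{equation}\label{eq:tail}
\|\hat\Sigma-\Sigma\|\le\|\Sigma\|(2\varepsilon+\varepsilon^2),\qquad \varepsilon:=\frac{C\sqrt{K\er(\Sigma)}+s}{\sqrt n}.
\end{equation}
\end{theorem}

Thus the tails of the data affect only $s$, and not the term containing the effective rank. By Chebyshev's inequality and Section~\ref{sec:functional}, \eqref{eq:tail} holds with probability at least $1-e^{-t}$ for the following choices.
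\begin{center}
\begin{tabular}{ll}
Hypothesis on $Z$, with constant $K$ & Value of $s$\\ \hline
Assumption~\ref{asm} alone & $\sqrt K\,e^{t/2}$\\
Poincar\'e inequality & $\sqrt K\,(t+\log3)$\\
Log-Sobolev inequality & $\sqrt{2Kt}$
\end{tabular}
\end{center}
In the last row, the condition $n\ge2K(9\er(\Sigma)+4t)$ makes $\varepsilon$ bounded, and \eqref{eq:NAI} follows with a larger universal constant.

\begin{remark}[Infinite dimension]
For observations in a separable Hilbert space, apply the theorem to their projections on the first $p$ eigenvectors of $\Sigma$. The errors increase to $\|\hat\Sigma-\Sigma\|$ as $p\to\infty$, and the effective ranks are at most $\er(\Sigma)$. Both conclusions therefore persist, with $K$ and $\tau_Z$ replaced by their suprema over $p$.
\end{remark}

Inequality \eqref{eq:mean} is the case $D=I_n$ of the following result, which requires no normalization.

\begin{theorem}[Weighted version]\label{thm:quad}
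Let $Y$ be a random $n\times p$ matrix with $\V(Y)\le K$. Let $D\in\R^{n\times n}$ and the positive semi-definite matrix $\Sigma\in\R^{p\times p}$ be deterministic, and put
\[
m:=\sup_{\|u\|=1}\max\{\E\|DYu\|,\ \E\|D^\top Yu\|\}.
\]
Then
\begin{equation}\label{eq:quad}
\E\big\|\Sigma^{1/2}\big(Y^\top DY-\E[Y^\top DY]\big)\Sigma^{1/2}\big\|\le C\|\Sigma\|\Big(m\sqrt{K\er(\Sigma)}+\|D\|K\er(\Sigma)\Big).
\end{equation}
\end{theorem}

\subsection{Optimality}

\begin{proposition}\label{prop:opt}
\textup{(i)} For every $\Sigma$ and all positive integers $K,n$ with $K$ dividing $n$, there is a sample satisfying Assumption~\ref{asm} for which \eqref{eq:mean} holds in the reverse direction, with $c$ in place of $C$.

\textup{(ii)} Let $Y$ be a square-integrable random $n\times p$ matrix and let $\kappa\ge0$. Suppose that, for every $1$-Lipschitz $\Psi:\R^{n\times p}\to\R^{n\times p}$, the matrix $\Psi(Y)$ satisfies \eqref{eq:quad} with $D=I_n$, $\Sigma=e_1e_1^\top$, $C=1$, and $\kappa$ in place of $K$. Then $\V(Y)\le4\kappa$.

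\textup{(iii)} There is a sequence of samples with $\E X_iX_i^\top=I_p$, $p/n\to0$, and $\Vc(Z)\le C$, such that $\|\hat\Sigma-I_p\|\ge1$ almost surely.
\end{proposition}

Stability under Lipschitz maps is what makes the log-Sobolev hypothesis usable in the examples of \citet{NAIc}. By (ii), the variance condition is, up to a constant, the weakest hypothesis with this stability that implies \eqref{eq:quad}. By (iii), convex test functions do not suffice in Theorem~\ref{thm:main}, although they do in Theorem~\ref{thm:general}.

\section{Applications}\label{sec:app}

\subsection{Covariance Estimation with Heavy-Tailed Shocks}

\citet{NAI} considered Bernoulli shifts with bounded innovations, and the corrigendum replaced them with log-Sobolev innovations. We allow two kinds of innovation at once and relax both conditions.

\begin{proposition}\label{prop:shock}
Let $(Y_i)$ be as in \eqref{eq:cbs}, driven by i.i.d.\ pairs $(\zeta_j,\xi_j)$ with independent components. Suppose that $\zeta_0$ satisfies a Poincar\'e inequality with constant $K_0$ and that $\E\|\xi_0\|^4<\infty$. Put $K=L^2K_0$ and $\beta=L(\E\|\xi_0-\xi_1\|^4)^{1/4}$. If $\E Y_iY_i^\top=I_p$ and $X_i=\Sigma^{1/2}Y_i$, then
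\[
\E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\left(\sqrt{\frac{K\er(\Sigma)}{n}}+\frac{K\er(\Sigma)}{n}+\frac{\beta(1+\beta)}{\sqrt n}\right).
\]
\end{proposition}

The shocks $\xi_j$ may be discrete or have polynomial tails, and they may enter the dynamics nonlinearly.

\subsection{Lagged Covariance Matrices}

\begin{proposition}\label{prop:lag}
Suppose that Assumption~\ref{asm} holds and $\E X_iX_i^\top=\Sigma$ for all $i$. For $0\le h<n$, the matrix $\hat\Sigma_h=(n-h)^{-1}\sum_{i=1}^{n-h}X_iX_{i+h}^\top$ satisfies
\[
\E\|\hat\Sigma_h-\E\hat\Sigma_h\|\le C\|\Sigma\|\left(\sqrt{\frac{K\er(\Sigma)}{n-h}}+\frac{K\er(\Sigma)}{n-h}\right).
\]
\end{proposition}

\citet[Section~3.3]{NAIc} treat $h=1$ by whitening the pair $(X_i,X_{i+1})$. This multiplies $K$ by a factor $\varrho$ measuring how close the pair is to being degenerate. No such factor is needed here.

\subsection{Stochastic Volatility}

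\begin{proposition}\label{prop:vol}
Let $(X_i)$ be as in Proposition~\ref{prop:lag}, and let $(\sigma_i)$ be a real process independent of it. Suppose that $\E\sigma_i^2=1$, that $\|\sigma_i\|_{L^q}\le\mu$ for some $q\ge4$, and that $\Var(\sum_i\sigma_i^2)\le\gamma n$. Then
\[
\E\Big\|\frac1n\sum_{i=1}^n\sigma_i^2X_iX_i^\top-\Sigma\Big\|\le C\mu^2\|\Sigma\|\left(\sqrt{\frac{K\er(\Sigma)}{n}}+\frac{K\er(\Sigma)}{n^{1-2/q}}\right)+\|\Sigma\|\sqrt{\frac\gamma n}.
\]
\end{proposition}

The observations $\sigma_iX_i$ may have polynomial tails in every direction, and both factors may be serially dependent. For bounded $\mu$ and $\gamma$, the rate is $\sqrt{K\er(\Sigma)/n}+n^{-1/2}$ whenever $K\er(\Sigma)\le n^{1-4/q}$.

\section{Proofs for the Main Results}\label{sec:proof}

\subsection{Outline}

Lemma~\ref{lem:B} associates a matrix $B(H)$ with each symmetric matrix $H$, and Theorem~\ref{thm:general} follows by comparing $B(W)$ with its mean. Lemma~\ref{lem:reduce} passes from the dimension to the effective rank. Theorems~\ref{thm:quad} and~\ref{thm:main} are then obtained by moving the data into a set on which the quadratic form is Lipschitz.

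Several ingredients have precedents. The maximizer in Lemma~\ref{lem:B} is given by the secular equation of the trust-region problem \citep{MS}; the version with a Gaussian linear term is studied by \citet{FL}. Gaussian smoothing of the largest eigenvalue appears in \citet{AE}, and resolvents normalized in Frobenius norm appear in \citet{ALO}. A reduction from effective rank to dimension, for subspace embeddings, is due to \citet{CNW}. Restricting a quadratic form to a convex set and extending from it follows \citet{Ad}. To our knowledge, the use of $B(W)$ to turn a variance bound into a bound on the expectation is new.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:basic}
\textup{(a)} If $\Psi$ is $\ell$-Lipschitz on a closed set containing $Y$ almost surely, then $\V(\Psi(Y))\le\ell^2\V(Y)$. If $\Psi$ is affine and $\ell$-Lipschitz everywhere, then also $\Vc(\Psi(Y))\le\ell^2\Vc(Y)$.

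\textup{(b)} $\sqrt{\V(Y')}\le\sqrt{\V(Y)}+(\E\|Y-Y'\|^2)^{1/2}$.

\textup{(c)} Let $\mathcal C$ be closed with $\Pr(Y\in\mathcal C)\ge1/2$, and let $\rho$ be the distance from $Y$ to $\mathcal C$. Then $\E\rho^2\le2\V(Y)$ and $\E\rho\le\sqrt{\V(Y)}$.
\end{lemma}

\begin{proof}
For (a), extend the real function $f\circ\Psi$ to the whole space by McShane's lemma. In the affine case no extension is needed and convexity is preserved. Part (b) is the triangle inequality for standard deviations. For (c), Cauchy--Schwarz gives $(\E\rho)^2\le\E\rho^2/2$, while $\E\rho^2\le\V(Y)+(\E\rho)^2$.
\end{proof}

Fix $\eta>0$ and let $g\sim\mathcal N(0,I_d)$. For $H\in\R^{d\times d}$ and $x\in\R^d$, define
\begin{equation}\label{eq:B}
\phi(H,x):=\max_{\|u\|=1}\{u^\top Hu+2\eta\,x^\top u\},\qquad B(H):=\frac1{2\eta}\E_g\big[\phi(H,g)(gg^\top-I_d)\big].
\end{equation}
For every $x$, the function $\phi(\cdot,x)$ is convex and $1$-Lipschitz. In particular, $B$ is continuous.

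\begin{lemma}\label{lem:B}
For symmetric $H$, the matrix $B(H)$ is positive semi-definite, commutes with $H$, and satisfies
\[
\big(\lmax(H)I_d-H\big)B(H)\preceq\eta I_d,\qquad \tfrac12\le\|B(H)\|_F\le1 .
\]
\end{lemma}

\begin{proof}
Since $B(OHO^\top)=OB(H)O^\top$ for orthogonal $O$, we may take $H=\diag(h_1,\ldots,h_d)$ with $h_1=\lmax(H)$.

(Step 1: the maximizer) Suppose that no coordinate of $x$ vanishes. On $(h_1,\infty)$, the function $\lambda\mapsto\sum_j\eta^2x_j^2/(\lambda-h_j)^2$ decreases from $\infty$ to $0$. Hence there is a unique $\lambda=\lambda(x)>h_1$ such that
\begin{equation}\label{eq:secular}
\sum_jb_j(x)^2x_j^2=1,\qquad b_j(x):=\frac{\eta}{\lambda(x)-h_j}.
\end{equation}
Put $u_j(x)=b_j(x)x_j$ and $A=\lambda I_d-H$. Then $u$ is a unit vector, $A$ is positive definite, and $Au=\eta x$. For any unit vector $v$,
\[
v^\top Hv+2\eta\,x^\top v=\lambda+u^\top Au-(v-u)^\top A(v-u).
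\]
So $u(x)$ attains the maximum in \eqref{eq:B}. The function $\phi(H,\cdot)$ is convex and Lipschitz, and $2\eta u(x)$ is a subgradient at $x$. It is therefore the gradient almost everywhere.

(Step 2: the entries of $B$) Gaussian integration by parts gives
\[
B_{jk}=\frac1{2\eta}\E[g_k\,\partial_j\phi(H,g)]=\E[u_j(g)g_k]=\E[b_j(g)g_jg_k].
\]
These expectations exist because $|u_j|\le1$. Changing the sign of a coordinate of $x$ does not change $\lambda(x)$. Thus $B$ is diagonal, with $B_{jj}=\E[b_j(g)g_j^2]\ge0$. Since $\lambda>h_1$, we have $(h_1-h_j)b_j\le\eta$, and so $(h_1-h_j)B_{jj}\le\eta$. Moreover, $B_{jj}^2\le\E u_j(g)^2$, which gives $\|B\|_F\le1$.

(Step 3: the lower bound) Put $a_j=b_j((1,\ldots,1))$, so that $\sum_ja_j^2=1$. All the $b_j$ are decreasing functions of the single number $\lambda$. Hence either $b_j(g)\ge a_j$ for all $j$, or $b_j(g)\le a_j$ for all $j$. In the first case $\sum_ja_jb_j(g)g_j^2\ge\sum_ja_j^2g_j^2$. In the second case the same sum is at least $1$, by \eqref{eq:secular}. By concavity of $t\mapsto\min\{t,1\}$,
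\[
\sum_ja_jb_j(g)g_j^2\ge\min\Big\{\sum_ja_j^2g_j^2,\,1\Big\}\ge\sum_ja_j^2\min\{g_j^2,1\}.
\]
Taking expectations and using Cauchy--Schwarz, we obtain
\[
\|B\|_F\ge\sum_ja_jB_{jj}\ge\E\min\{g_1^2,1\}=1-\sqrt{\frac{2}{\pi e}}>\frac12 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $W$ be an integrable random $p\times p$ matrix, let $\Sigma$ be positive semi-definite, and put $d=\min\{p,2\lceil\er(\Sigma)\rceil\}\le4\er(\Sigma)$. Then
\[
\E\|\Sigma^{1/2}W\Sigma^{1/2}\|\le2\pi\|\Sigma\|\sup_P\E\|P^\top WP\|,
\]
where $P$ ranges over deterministic $p\times d$ matrices with orthonormal columns.
\end{lemma}

\begin{proof}
Call the supremum $T$ and put $b=\lceil\er(\Sigma)\rceil$. The ranges of any two $p\times b$ matrices $U_1,U_2$ lie in the range of one such $P$. Therefore
\begin{equation}\label{eq:UU}
\E\|U_1^\top WU_2\|\le\|U_1\|\,\|U_2\|\,T .
\end{equation}
Let $G$ be a standard Gaussian $p\times b$ matrix. For a fixed matrix $A$ with $p$ columns,
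\begin{equation}\label{eq:gordon}
\sqrt{2b/\pi}\,\|A\|\le\E\|AG\|\le\|A\|_F+\sqrt b\,\|A\| .
\end{equation}
The upper bound is the Chevet--Gordon inequality \citep{Go}. For the lower bound, let $x$ be a top left singular vector of $A$. Then $G^\top A^\top x\sim\mathcal N(0,\|A\|^2I_b)$, and its Euclidean norm is at least $b^{-1/2}$ times its $\ell^1$ norm.

Let $G_1,G_2$ be independent copies of $G$, independent of $W$. Apply the lower bound in \eqref{eq:gordon} twice, then \eqref{eq:UU} conditionally on $G_1,G_2$, and then the upper bound in \eqref{eq:gordon}:
\[
\frac{2b}\pi\E\|\Sigma^{1/2}W\Sigma^{1/2}\|\le\E\|G_1^\top\Sigma^{1/2}W\Sigma^{1/2}G_2\|\le\big(\E\|\Sigma^{1/2}G\|\big)^2T\le4b\|\Sigma\|T .\qedhere
\]
\end{proof}

\subsection{General Random Matrices (Theorem~\ref{thm:general} and Corollary~\ref{cor:sums})}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\E W=0$ and $v:=\Vc(W)>0$, since $v=0$ makes every entry constant. Take $\eta=2\sqrt v$ in \eqref{eq:B}, with $g$ independent of $W$, and write
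\[
B=B(W),\qquad \bar B=\E B,\qquad \Delta=B-\bar B,\qquad \Lambda=\lmax(W).
\]

(Step 1: $B$ is close to its mean) Put $\psi(W,x)=\phi(W,x)-\E_W\phi(W,x)$. By the definition of $v$, we have $\E_W\psi(W,x)^2\le v$ for every $x$. For symmetric $A$, the variable $g^\top Ag-\tr A$ has second moment $2\|A\|_F^2$. Hence, for fixed $W$,
\[
2\eta\langle\Delta,A\rangle=\E_g\big[\psi(W,g)(g^\top Ag-\tr A)\big]\le\big(2\E_g\psi(W,g)^2\big)^{1/2}\|A\|_F .
\]
Choosing $A=\Delta$ and averaging over $W$ gives $\E\|\Delta\|_F^2\le v/(2\eta^2)$. Together with Lemma~\ref{lem:B}, this shows
\begin{equation}\label{eq:eighth}
\E\|\Delta\|_F^2\le\frac18,\qquad \|\bar B\|_F^2=\E\|B\|_F^2-\E\|\Delta\|_F^2\ge\frac18 .
\end{equation}

(Step 2: testing against $\bar B$) By Lemma~\ref{lem:B}, both $\eta I_d-(\Lambda I_d-W)B$ and $\bar B$ are positive semi-definite. The trace of their product is non-negative, that is,
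\[
\Lambda\langle B,\bar B\rangle\le\langle B,\bar BW\rangle+\eta\tr\bar B .
\]
Take expectations. Since $\E W=0$ and $\E\Delta=0$,
\begin{equation}\label{eq:three}
\|\bar B\|_F^2\,\E\Lambda\le-\E\big[(\Lambda-\E\Lambda)\langle\Delta,\bar B\rangle\big]+\E\langle\Delta,\bar BW\rangle+\eta\tr\bar B .
\end{equation}

(Step 3: the three terms) We have $\Var\Lambda\le v$ because $\Lambda=\phi(W,0)$. Linear functionals are convex, so
\[
\E\|\bar BW\|_F^2=\sum_{j,k}\Var\big((\bar Be_j)^\top We_k\big)\le vd\,\|\bar B\|_F^2 .
\]
Also $\tr\bar B\le\sqrt d\,\|\bar B\|_F$. Apply Cauchy--Schwarz and \eqref{eq:eighth} in \eqref{eq:three}, and divide by $\|\bar B\|_F$:
\[
\|\bar B\|_F\,\E\Lambda\le\sqrt{v/8}+\sqrt{vd/8}+2\sqrt{vd}.
\]
As $\|\bar B\|_F\ge8^{-1/2}$, we get $\E\Lambda\le(2+4\sqrt2)\sqrt{vd}$, which proves \eqref{eq:sym}.

For \eqref{eq:rect}, apply \eqref{eq:sym} to $\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$. This dilation is a linear isometry, and the largest eigenvalue of the dilation of a matrix is the norm of that matrix.
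\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sums}]
The range of each $M_i$ lies in that of $\Sigma$ almost surely, so $\sum_iM_i-n\Sigma=\Sigma^{1/2}(W-\E W)\Sigma^{1/2}$. For $P$ as in Lemma~\ref{lem:reduce}, Lemma~\ref{lem:basic}(a) gives $\Vc(P^\top WP)\le nK$. Combine \eqref{eq:rect} with Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{Sample Covariance Matrices (Theorems~\ref{thm:quad} and~\ref{thm:main})}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Write $Q(y)=y^\top Dy$. For $P$ as in Lemma~\ref{lem:reduce} we have $P^\top Q(Y)P=Q(YP)$, and replacing $Y$ by $YP$ increases neither $\V(Y)$ nor $m$. It therefore suffices to prove, for an $n\times d$ matrix $Y$, that
\begin{equation}\label{eq:iso}
\E\|Q(Y)-\E Q(Y)\|\le C\big(m\sqrt{Kd}+\|D\|Kd\big).
\end{equation}

(Step 1: a norm bound) We claim that every square-integrable random $n\times d$ matrix $U$ satisfies
\begin{equation}\label{eq:norm}
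\E\|U\|\le\sup_{\|u\|=1}\E\|Uu\|+24\sqrt{d\,\V(U)} .
\end{equation}
Let $\Psi(y)=y^\top y/\|y\|$, with $\Psi(0)=0$. If $\|y\|\ge\|z\|>0$, then
\[
\|\Psi(y)-\Psi(z)\|\le\frac{\|y^\top y-z^\top z\|}{\|y\|}+\|z\|^2\Big(\frac1{\|z\|}-\frac1{\|y\|}\Big)\le3\|y-z\| .
\]
So $\Psi$ is $3$-Lipschitz and $\Vc(\Psi(U))\le9\V(U)$. Furthermore, $\lmax(\Psi(U))=\|U\|$, and $u^\top\Psi(U)u\le\|Uu\|$ for unit $u$. Applying \eqref{eq:sym} to $\Psi(U)$ proves \eqref{eq:norm}.

(Step 2: a set on which $Q$ is Lipschitz) Consider the seminorm $N(y)=\|Dy\|+\|D^\top y\|$. By \eqref{eq:norm} applied to $DY$ and $D^\top Y$,
\begin{equation}\label{eq:ell}
\ell:=2\E N(Y)\le4m+96\|D\|\sqrt{Kd}.
\end{equation}
The set $\mathcal C=\{y:N(y)\le\ell\}$ is closed and convex, and $\Pr(Y\in\mathcal C)\ge1/2$ by Markov's inequality. With $h=y-z$ and $x=(y+z)/2$, we have $Q(y)-Q(z)=h^\top Dx+x^\top Dh$. Hence $\|Q(y)-Q(z)\|\le N(x)\|h\|$. It follows that $Q$ is $\ell$-Lipschitz on $\mathcal C$, and that
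\begin{equation}\label{eq:off}
\|Q(y)-Q(z)\|\le\ell\|y-z\|+\|D\|\,\|y-z\|^2\qquad\text{for all }y\text{ and all }z\in\mathcal C .
\end{equation}

(Step 3: truncation) Let $\tilde Y$ be a measurably chosen nearest point to $Y$ in $\mathcal C$, and let $\rho=\|Y-\tilde Y\|$. By Lemma~\ref{lem:basic}(c), $\E\rho\le\sqrt K$ and $\E\rho^2\le2K$. Parts (b) and (a) then give $\V(Q(\tilde Y))\le(1+\sqrt2)^2\ell^2K$. Using \eqref{eq:rect} and \eqref{eq:off},
\begin{align*}
\E\|Q(Y)-\E Q(Y)\|&\le\E\|Q(\tilde Y)-\E Q(\tilde Y)\|+2\E\|Q(Y)-Q(\tilde Y)\|\\
&\le8(1+\sqrt2)\,\ell\sqrt{2Kd}+2\ell\sqrt K+4\|D\|K .
\end{align*}
Substituting \eqref{eq:ell} yields \eqref{eq:iso}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:quad} with $Y=Z$ and $D=I_n$. By \eqref{eq:white}, $m\le\sqrt n$, and \eqref{eq:mean} follows with some constant $C_1\ge1$.

For the tail bound, put
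\[
R(z)=\frac{\|n^{-1}\Sigma^{1/2}z^\top z\Sigma^{1/2}-\Sigma\|}{\|\Sigma\|},\qquad \varepsilon_0=2C_1\sqrt{\frac{K\er(\Sigma)}n}.
\]
By \eqref{eq:mean} and Markov's inequality, the closed set $\mathcal G=\{z:R(z)\le2\varepsilon_0+\varepsilon_0^2\}$ contains $Z$ with probability at least $1/2$. Every $z\in\mathcal G$ satisfies $\|z\Sigma^{1/2}\|\le(1+\varepsilon_0)\sqrt{n\|\Sigma\|}$. Thus, if $z\in\mathcal G$ and $\|y-z\|=\delta\sqrt n$, then
\[
R(y)\le R(z)+2(1+\varepsilon_0)\delta+\delta^2\le2(\varepsilon_0+\delta)+(\varepsilon_0+\delta)^2 .
\]
The distance from $Z$ to $\mathcal G$ is a $1$-Lipschitz function of $Z$, with mean at most $\sqrt K$ by Lemma~\ref{lem:basic}(c). It is therefore at most $\sqrt K+s$ with probability at least $1-\tau_Z(s)$. Since $\er(\Sigma)\ge1$, this proves \eqref{eq:tail} with $C=2C_1+1$.
\end{proof}

\subsection{Optimality (Proposition~\ref{prop:opt})}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
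(i) Take $N=n/K$ independent $\mathcal N(0,\Sigma)$ vectors and repeat each $K$ times. Then $Z$ is a $\sqrt K$-Lipschitz image of a standard Gaussian vector, so $\V(Z)\le K$. The matrix $\hat\Sigma$ is the sample covariance of the $N$ independent vectors. By \citet{KL}, its expected error is at least $c\|\Sigma\|\max\{\sqrt{\er(\Sigma)/N},\er(\Sigma)/N\}$.

(ii) Let $f$ be $1$-Lipschitz, let $\mu$ be a median of $f(Y)$, and let $\xi$ be either $(f(Y)-\mu)_+$ or $(f(Y)-\mu)_-$. Then $\Pr(\xi=0)\ge1/2$. The hypothesis applies to the matrix $\xi e_1e_1^\top$, for which $m=\E\xi$. It gives
\[
\E\xi^2\le2\E(\E\xi^2-\xi^2)_+=\E|\xi^2-\E\xi^2|\le\sqrt\kappa\,\E\xi+\kappa\le\sqrt{\kappa\,\E\xi^2/2}+\kappa .
\]
Hence $\E\xi^2\le2\kappa$. Adding the two choices of $\xi$ shows that $\Var f(Y)\le4\kappa$.

(iii) Let $p=k^3$ and $n=k^4$ with $k\ge2$. Let $G$ be a standard Gaussian $n\times p$ matrix, and let $\theta$ be an independent uniform unit vector in $\R^p$. Put $Y=G(I_p-\theta\theta^\top)$ and $Z=\sqrt{p/(p-1)}\,Y$. The rows of $Z$ have second moment matrix $I_p$. Since $Z\theta=0$, we have $\|\hat\Sigma-I_p\|\ge1$. It remains to bound $\Vc(Y)$.

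Let $f$ be convex and $1$-Lipschitz, and put $h(\theta)=\E f(G)-\E[f(Y)\mid\theta]$. The Gaussian Poincar\'e inequality, applied given $\theta$, yields $\Var f(Y)\le1+\E h^2$. Given $\theta$, the matrix $G-Y=G\theta\theta^\top$ is centered and independent of $Y$, so $h\ge0$ by Jensen's inequality. Jensen's inequality in $\theta$ and the bound $\E\|G\|\le2\sqrt n$ give
\[
\E h\le\E f(G)-\E f\big((1-1/p)G\big)\le2\sqrt n/p .
\]
Moreover, $h$ is $4\sqrt n$-Lipschitz. L\'evy's concentration inequality on the sphere and the bound on $\E h$ therefore give $\E h^4\le Cn^2/p^2$. By H\"older's inequality,
\[
\E h^2\le(\E h)^{2/3}(\E h^4)^{1/3}\le Cnp^{-4/3}=C .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The dimension-free Gaussian rate for a dependent sample covariance matrix follows from a variance bound on Lipschitz functions of the whitened data. Stronger hypotheses, such as Poincar\'e or log-Sobolev inequalities, improve the dependence on the confidence level but are not needed for the rate. The same method controls weighted covariances and general sums of dependent matrices.

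Two limitations remain. Our universal constant is not optimized and exceeds the one in \eqref{eq:NAI}. Also, for innovations with many heavy-tailed coordinates, the bound on $K$ in Proposition~\ref{prop:cbs} grows with $n$. Theorem~\ref{thm:main} therefore does not contain the results for independent samples that assume only marginal moment bounds.

\appendix
\section{Proofs for Examples and Applications}

We use the Efron--Stein inequality \citep[Theorem~3.1]{BLM}: a square-integrable function $h$ of independent inputs satisfies
\[
\Var h\le\sum_j\E\Var_jh=\frac12\sum_j\E(h-h^{(j)})^2=\sum_j\E(h-h^{(j)})_+^2 .
\]
Here $\Var_j$ is the variance in the $j$th input, and $h^{(j)}$ is obtained by resampling that input. The inequality extends to countably many inputs by martingale convergence. We set $\alpha_k=0$ for $k<0$.

\begin{proof}[Proof of Proposition~\ref{prop:cbs}]
Replacing $\zeta_j$ by $0$ for all $j<-N$ changes $Y$ by an amount tending to zero in $L^2$ as $N\to\infty$. By Lemma~\ref{lem:basic}(b), we may thus assume that $Y$ depends on finitely many innovations.

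Let $f$ be $1$-Lipschitz, and regard $h=f(Y)$ as a function of these innovations. By Young's convolution inequality, $h$ is $L$-Lipschitz for the Euclidean norm. In the variable $\zeta_j$ alone it is $c_j$-Lipschitz, where $c_j^2=\sum_{i=1}^n\alpha_{i-j}^2$ and $\sum_jc_j^2\le nL^2$. Mollification preserves these bounds and approximates $h$ uniformly, so we may assume that $h$ is smooth. Then $\gamma_j=\|\nabla_jh\|^2$ satisfies $\sum_j\gamma_j\le L^2$ and $\gamma_j\le c_j^2$. For $q<\infty$, the Efron--Stein and H\"older inequalities give
\[
\Var h\le\E\sum_jw(\zeta_j)\gamma_j\le L^{2-2/q}\Big(\E\sum_jw(\zeta_j)^qc_j^2\Big)^{1/q}\le L^2n^{1/q}\|w(\zeta_0)\|_{L^q}.
\]
For $q=\infty$, the first inequality suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ES}]
Let $f$ be convex and $1$-Lipschitz. A subgradient $T$ of $f$ at $W$ has nuclear norm at most $1$, and
\[
\sum_j\big(f(W)-f(W^{(j)})\big)_+^2\le\sum_j\langle T,W-W^{(j)}\rangle^2 .
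\]
The right-hand side is convex in $T$, and the nuclear unit ball is the convex hull of the matrices $uv^\top$ with unit $u,v$. The claim follows from the Efron--Stein inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shock}]
Write $\xi=(\xi_j)_j$, $S_i=\E[Y_iY_i^\top\mid\xi]$, $S=\sum_{i=1}^nS_i$, and $R=\E\|S-nI_p\|_F$. Given $\xi$, the process has the form \eqref{eq:cbs} in the innovations $\zeta_j$. By Proposition~\ref{prop:cbs}, its conditional Lipschitz variance is at most $K$. Apply Theorem~\ref{thm:quad} conditionally, with $D=I_n$ and $m^2\le\|S\|$. Since $\E\|S\|\le n+R$,
\begin{align*}
n\E\|\hat\Sigma-\Sigma\|&\le C\|\Sigma\|\Big(\sqrt{(n+R)K\er(\Sigma)}+K\er(\Sigma)\Big)+\|\Sigma\|R\\
&\le C\|\Sigma\|\Big(\sqrt{nK\er(\Sigma)}+K\er(\Sigma)+R\Big).
\end{align*}

It remains to bound $R$. Let $Y_i^*$ be $Y_i$ with the whole sequence $\xi$ replaced by an independent copy $\xi'$. Then $\E[Y_i^*Y_i^{*\top}\mid\xi]=I_p$, so
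\[
\|S_i\|^{1/2}\le1+\E\big[\|Y_i-Y_i^*\|^2\mid\xi\big]^{1/2}.
\]
The right-hand side has $L^4$ norm at most $1+\beta$. Next, replace only $\xi_j$ by $\xi_j'$, which moves $Y_i$ by at most $\alpha_{i-j}\|\xi_j-\xi_j'\|$. For random vectors $U,V$, Cauchy--Schwarz applied to each row gives $\|\E UV^\top\|_F^2\le\E\|U\|^2\,\|\E VV^\top\|$. Using this for the expectation over $(\zeta_j)$,
\[
\|S_i-S_i^{(j)}\|_F\le\alpha_{i-j}\|\xi_j-\xi_j'\|\big(\|S_i\|^{1/2}+\|S_i^{(j)}\|^{1/2}\big).
\]
The $L^2$ norm of this expression is at most $2\alpha_{i-j}\beta(1+\beta)/L$. The Efron--Stein inequality, applied to each entry of $S$, now gives
\[
R^2\le\frac{2\beta^2(1+\beta)^2}{L^2}\sum_j\Big(\sum_{i=1}^n\alpha_{i-j}\Big)^2\le2n\beta^2(1+\beta)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lag}]
Apply Theorem~\ref{thm:quad} with $Y=Z$ and $D=\sum_{i=1}^{n-h}e_ie_{i+h}^\top$. Here $\|D\|=1$. Each of $DZ$ and $D^\top Z$ consists of $n-h$ rows of $Z$ and $h$ zero rows, so $m\le\sqrt{n-h}$.
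\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
Condition on $(\sigma_i)$ and apply Theorem~\ref{thm:quad} with $Y=Z$ and $D=\diag(\sigma_1^2,\ldots,\sigma_n^2)$. We have $m^2\le\sum_i\sigma_i^4$, so $\E m\le\mu^2\sqrt n$. Also $\E\|D\|\le(\sum_i\E|\sigma_i|^q)^{2/q}\le\mu^2n^{2/q}$. The conditional mean of the estimator is $(n^{-1}\sum_i\sigma_i^2)\Sigma$, whose expected distance from $\Sigma$ is at most $\|\Sigma\|\sqrt{\gamma/n}$.
\end{proof}

\end{document}
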